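# Counting optimal assignments of random MAX-NAE-SAT across the Gardner scale, for large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartha, Sun and Zhang proved that the 1RSB formula for the ground state energy of random regular $k$-NAE-SAT fails at a clause density of order $4^k/k^3$. Their heuristic is that an optimal assignment has about $N/\sqrt d$ free variables, where $d$ is the degree, and that these start to percolate. We ask how many free variables remain past this point, and how many optimal assignments there are. We work with a Poisson$(\alpha N)$ number of independent clauses, for large $k$ and any fixed $\alpha\ge k^72^{k-1}$, and put $d=k\alpha$. The expected number of free variables and the expected logarithm of the number of optimal assignments are both shown to be
$$N\min\{d^{-1/2},\ 2^k/(kd)\},$$
up to absolute constant factors. The two expressions cross at $\alpha\asymp4^k/k^3$. Thus the heuristic percolation rate grows to order one at the Gardner scale and stays of order one at all larger densities. In the same range we determine the order of the expected number of variables with a given small flip cost or less, which shows a linear pseudogap above the Gardner scale. We also show that, with probability close to one, all optimal assignments agree up to sign outside a set of $O(2^kN/(kd))$ variables.

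## 1. Introduction

A random $k$-NAE-SAT formula with $N$ variables and about $\alpha N$ clauses has no solution once $\alpha$ is above roughly $2^{k-1}\ln2$. The role of the solutions then passes to the **optimal assignments**, which violate as few clauses as possible. Since the energy is an integer, there can be many of them. We write $Z$ for their number, and call $N^{-1}\mathbb E\ln Z$ the **ground state entropy**.

The simplest source of entropy is a **free variable**, whose flip leaves the energy unchanged. For the $d$-regular model, Bartha, Sun and Zhang [BSZ, §1.2–1.3] argue heuristically that a fraction $\pi_{\mathtt f}\asymp d^{-1/2}$ of the variables is free. Each of them interacts with about
$$\mathfrak r=kd\,2^{2-k}\,\pi_{\mathtt f}\tag{1.1}$$
others. This rate reaches one at $\alpha\asymp4^k/k^3$, the scale of the Gardner transition predicted in [MRT, KPW]. They prove that the one-step replica symmetry breaking (1RSB) formula for the energy fails there. Past this point the calculation of $\pi_{\mathtt f}$ loses its basis. Our main result gives the order of the entropy on both sides of the transition, for formulas with independent clauses.

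**Theorem 1.1.** *There are absolute constants $k_0,c,C>0$ such that the following holds in the model of Definition 1.2. If $k\ge k_0$ and $\alpha\ge k^72^{k-1}$, then*
$$c\,\theta\le\liminf_{N\to\infty}\frac{\mathbb E\ln Z}N\le\limsup_{N\to\infty}\frac{\mathbb E\ln Z}N\le C\theta,\qquad \theta\equiv\min\Big\{\frac1{\sqrt{k\alpha}},\ \frac{2^{k-1}}{k^2\alpha}\Big\}.$$
*Moreover $\ln Z\le C\theta N$ with probability tending to one.*

The two expressions in $\theta$ are equal at $\alpha=4^{k-1}/k^3$. There is no upper restriction on $\alpha$, so the theorem covers the whole range from the Gardner scale to the mean-field limit.

**Definition 1.2 (random NAE-SAT).** A clause $a$ is an ordered $k$-tuple $\partial a$ of distinct variables from $[N]$, together with $k$ signs. An assignment $\tau\in\{\pm1\}^N$ **violates** $a$ if its $k$ signed values are all equal. The formula $G$ consists of a Poisson$(\alpha N)$ number of independent uniform clauses, and $H(\tau)=H_G(\tau)$ counts the clauses violated by $\tau$. We write $\sigma$ for a uniformly random minimizer of $H$, and $\sigma^S$ for $\sigma$ with the variables of $S$ flipped. We set
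$$d=k\alpha,\quad D=\frac d{2^{k-1}},\quad K=kD,\quad y=\sqrt{\frac kD},\quad \theta_\lambda=\min\Big\{\frac1{\lambda\sqrt d},\frac1{K\lambda^2}\Big\}.$$
Thus $\theta=\theta_1$ and $Ky^2=k^2$. The assumption on $\alpha$ reads $D\ge k^8$, and it gives $y\le k^{-7/2}$.

### 1.1. Free variables and the pseudogap

Let $h_v=H(\sigma^{\{v\}})-H(\sigma)\ge0$ be the **flip cost** of $v$. Let $\pi(t)$ be the fraction of variables with $h_v\le t$, so that $\pi(0)$ is the fraction of free variables.

**Theorem 1.3.** *Under the assumptions of Theorem 1.1, let $0\le t\le1/y$. For all large $N$,*
$$\mathbb E\,\pi(t)\asymp\min\Big\{\frac{t+1}{\sqrt d},\ \frac{(t+1)^2}K\Big\},$$
*with absolute implied constants. The upper bound also holds for $\pi(t)$ with probability tending to one.*

Below the Gardner scale the small flip costs have a flat profile of height $d^{-1/2}$, as the heuristic predicts. Above it, a linear **pseudogap** of width $K/\sqrt d$ opens. With $\mathbb E\pi(0)$ in place of $\pi_{\mathtt f}$, the rate (1.1) becomes
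$$\mathfrak r\asymp\min\big\{(\alpha k^3/4^k)^{1/2},\,1\big\}.$$
In this sense optimal assignments are marginally stable at every density above the Gardner scale.

### 1.2. Rigidity

The lower bound on $\pi(0)$ requires control of all variables that can be flipped cheaply, whether alone or as part of a larger set.

**Theorem 1.4.** *For every integer $j\ge0$ and every $\epsilon>0$ there are $B,k_1$ with the following property. Let $k\ge k_1$ and $\alpha\ge k^72^{k-1}$, and let $N$ be large. With probability at least $1-\epsilon$, there is a set of at most $BN/K$ variables outside which every $\tau$ with $H(\tau)\le H(\sigma)+j$ agrees with $\sigma$ or with $-\sigma$.*

By Theorem 1.3, the order $N/K$ cannot be improved above the Gardner scale.

We do not treat the regular model or small $k$. Our estimates are sharp only up to constants, so they locate the scale of the crossover and not an exact threshold.

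### 1.3. Earlier work

In the satisfiable regime, the number of solutions of regular NAE-SAT was found by Sly, Sun and Zhang [SSZ]. In the unsatisfiable regime, the rigorous results we know concern the energy or the free energy. They include the moment bounds of [ANP], the mean-field limits of [Sen, P1], and the instability theorem of [BSZ]. The Mézard–Parisi formula has recently been proved for diluted even-spin models and random $k$-SAT [OAI, P2], with a zero-temperature version for $k$-SAT in [P3]. That formula expresses the limiting energy as an infimum over hierarchies of all depths, and it does not estimate $Z$. We know of no earlier determination of the order of the ground state entropy of a sparse model past its Gardner transition.

The closest prediction is numerical. Boettcher [Bo] found that the ground state entropy of the $\pm J$ spin glass on random regular graphs of even degree appears to decay like the inverse degree. Theorem 1.1 proves this rate for NAE-SAT with fixed large $k$.

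A linear pseudogap for the Sherrington–Kirkpatrick model was predicted in [TAP, PP], by stability arguments of the kind used by Efros and Shklovskii [ES]. See [MW] for the principle that such stability bounds are saturated, and [LMW] for its relation to avalanches. These ideas guide Sections 3 and 4. We also use restricted partition functions in the manner of [FP], and the two-round construction in §3.2 is in the spirit of [Sh].

### 1.4. Proof approach

The selected optimum survives if we add a clause it satisfies, or delete a clause it violates. For a Poisson formula this gives exact identities, which replace Gaussian integration by parts. We apply them to
$$m(\lambda)=\frac1N\sum_ve^{-\lambda h_v},$$
which counts the **soft** variables at scale $1/\lambda$.

If $K\lambda^2m(\lambda)$ is large, some set of soft variables can be flipped to lower the energy. This gives the upper bounds. If it is small, a free energy barrier surrounds $\sigma$, and we show that a new clause then rarely moves the optimum inside the barrier. The identities force such moves to occur at a definite rate. This gives $m(\lambda)\asymp\theta_\lambda$, and hence many variables of bounded flip cost.

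It remains to pass from bounded cost to zero cost. Adding violated clauses at a soft variable may trigger a collective flip before the variable becomes free. Theorem 1.4 lets us first detach the variable from all cheap collective flips. We prove that theorem by running a reversible random walk on formulas.

### Organization of paper

Section 2 develops the identities. Section 3 proves the upper bounds, and Section 4 the lower bound on $m(\lambda)$. Section 5 proves Theorem 1.4 and completes the proofs of Theorems 1.1 and 1.3. The moment estimates are deferred to Section 6.

## 2. Clause insertion identities

In this section we fix notation (§2.1), derive the identities (§2.2), and obtain a first bound on $m(\lambda)$ (§2.3). We always assume that $k$ is large and $D\ge k^8$. The constants $c,C$ are absolute, and $C_j$ may depend on $j$. Until Section 5, $o(1)$ and "whp" refer to $N\to\infty$ with the other parameters fixed. An unspecified variable $v$ inside an expectation is uniformly random.

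### 2.1. Notation

To break ties, take independent uniform labels $\xi(\tau)=\xi(-\tau)\in(0,1)$, and let $\sigma=\sigma(G)$ minimize $\hat H=H+\xi$. We identify $\sigma$ with $-\sigma$. The labels stay fixed when $G$ is modified. Put
$$\Delta(S)=H(\sigma^S)-H(\sigma),\qquad\hat\Delta(S)=\hat H(\sigma^S)-\hat H(\sigma),\qquad h(S)=\sum_{v\in S}h_v .$$

An **excitation** is a nonempty set $S$ with $|S|\le N/2$. It is a **competitor** if $\hat\Delta(S)<1$. Let $U_j$ be the union of the excitations with $\hat\Delta<j$, and let $\rho_jN$ be their largest size. Write $U=U_1$ and $u=|U|/N$. Let $S^v$ minimize $\hat\Delta$ among excitations containing $v$, and put $r_v=\hat\Delta(S^v)$.

The words "satisfied" and "violated" refer to $\sigma$ unless stated otherwise. A violated clause $a$ is satisfied by $\sigma^S$ exactly when $S$ **splits** it, that is, $\emptyset\ne S\cap\partial a\ne\partial a$. A satisfied clause has two **sides**, given by the two signed values. It is violated by $\sigma^S$ exactly when $S\cap\partial a$ is a side. It is **critical for $v$** if $\{v\}$ is a side. Hence
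$$h_v=A_v-V_v,$$
where $A_v$ counts the clauses critical for $v$ and $V_v$ counts the violated clauses at $v$. Write $da$ for the intensity measure of $G$. Each of these two classes of clauses has measure $D$.

A satisfied clause $a\in G$ is **essential** if $\sigma(G-a)\ne\sigma$. In that case $\sigma(G-a)=\sigma^S$ for a competitor $S$, and $\sigma^S$ violates $a$. Let $A_v^{\rm e}$ count the essential clauses critical for $v$.

A new violated clause $a$ is **rejected** if $\sigma(G+a)\ne\sigma$, which happens exactly when a competitor splits it. Let $p_v$ be the fraction of possible violated clauses at $v$ that are rejected, and let $\bar p$ be the average of $p_v$. Then
$$\tfrac12\mathbf 1\{v\in U\}\le p_v\le\mathbf 1\{v\in U\}+ku,\qquad p_v+o(1)\ge\max\big\{c\min(1,ku),\ (1-2/k)\bar p\big\}.\tag{2.1}$$
For the last two bounds, note that a clause containing $w\in U$ is split as soon as one further variable is outside $S^w$. Also, if a $k$-tuple is split, then so are at least $k-2$ of its subtuples of size $k-1$.

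**Lemma 2.1** (proved in Section 6). *Let $y_*=y\sqrt{2\ln2}$ and fix $j$. The following hold with probability $1-e^{-\Omega(N)}$.*

*(a) $H(\sigma)=(DN/k)\{1-y_*(1+O(k^{-3}))\}$, and $h([N])\le CyDN$.*

*(b) No set with $\Delta(S)\le j$ has $k^{-3}\le|S|/N\le1/3$.*

*(c) For every $X$ with $|X|\le N/k$, at most $6D|X|+N/k^2$ satisfied clauses have a side contained in $X$.*

### 2.2. The identities

We use the Mecke formula $\mathbb E\sum_{a\in G}F(G,a)=\int\mathbb EF(G+a,a)\,da$ and its iterates. We also use the Harris inequality: increasing functions of a Poisson process are positively correlated. See [LP] for both.

If $\sigma(G+a)$ violates $a$, then $\sigma(G+a)=\sigma(G)$. The same equality holds if $\sigma(G)$ satisfies $a$. Therefore
$$\mathbb E\sum_{a\in G\text{ violated}}F(G,\sigma,a)=\mathbb E\int_{\text{violated, not rejected}}F(G+a,\sigma,a)\,da,\tag{2.2}$$
$$\mathbb E\sum_{\substack{a\in G\text{ satisfied,}\\ \text{not essential}}}F(G,\sigma,a)=\mathbb E\int_{\text{satisfied}}F(G+a,\sigma,a)\,da.\tag{2.3}$$

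Functions such as $h_v$ are defined on all pairs $(G,\tau)$. In $m(\lambda)$ we replace $h_v$ by its positive part when $\tau$ is not optimal.

A **localizer** is a bounded positive function $\chi(G,\tau)$ that changes by a factor $1+o(1)$, uniformly, when a clause is added and $\tau$ is kept fixed. We write $\mathbb E_\chi X=\mathbb E[\chi X]$. If $\chi\in[0,1]$ changes by $O(1/N)$, then $\chi+N^{-1/2}$ is a localizer. We may therefore use $\chi$ itself at the cost of an additive $o(1)$. In particular we may multiply a localizer by $m(\lambda)$.

Localizers turn bounds in expectation into bounds whp. Suppose $X$ is uniformly integrable and changes by $O(1/N)$. If $\mathbb E_\chi X\le o(1)$ for every localizer, then $X\le o(1)$ whp, as one sees by taking $\chi=\min(X_+,1)$.

**Lemma 2.2.** *Let $\Psi(G,\tau,v)\ge0$. Suppose the average of $|\Psi(G+a)-\Psi(G)|$ is at most $\lambda\Psi(G)$, both over violated clauses at $v$ and over clauses critical for $v$. Then*
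$$\mathbb E[\Psi(Dp_v+A_v^{\rm e})]\le\mathbb E[\Psi(h_v+2\lambda D)].$$

*Proof.* By (2.3), $\mathbb E[\Psi(A_v-A_v^{\rm e})]\ge D(1-\lambda)\mathbb E\Psi$. By (2.2), $\mathbb E[\Psi V_v]\le D\,\mathbb E[\Psi(1-p_v+\lambda)]$. Subtract. ∎

For $\Psi=\chi e^{-\lambda h_v}$ the same computation is exact. Uniformly in $0\le\lambda\le1$,
$$\mathbb E_\chi[e^{-\lambda h_v}(h_v+2D\sinh\lambda)]=\mathbb E_\chi[e^{-\lambda h_v}(De^\lambda p_v+A_v^{\rm e})]+o(1).\tag{2.4}$$
For $y\le\lambda\le1$ we have $1/(\lambda D)\le\lambda/k$, and so
$$\mathbb E_\chi[e^{-\lambda h_v}p_v]\le C\lambda\,\mathbb E_\chi m(\lambda/2)+o(1).\tag{2.5}$$
Taking $F=\chi$ in (2.2) and using Lemma 2.1(a) gives
$$\mathbb E_\chi\bar p=y_*(1+O(k^{-3}))\,\mathbb E\chi+o(1).\tag{2.6}$$

The event $\{\sigma=\tau\}$ is decreasing in the clauses violated by $\tau$. By the Harris inequality, $V_v$ is dominated by a Poisson$(D)$ variable. Thus $\mathbb P(V_v>2D)\le e^{-D/3}$ and $\mathbb E(V_v-3D)_+\le e^{-D}$.

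To **push** $v$ is to add a uniformly random violated clause at $v$. Fix $\tau$, and obtain $G'$ from $G$ by $i\le D$ independent pushes relative to $\tau$. The Mecke formula gives, for $F\ge0$,
$$\mathbb E[\mathbf 1\{V_v(G,\tau)\le2D\}F(G',\tau,v)]\le3^i\,\mathbb EF(G,\tau,v).\tag{2.7}$$
We usually include $\mathbf 1\{\tau=\sigma(G')\}$ in $F$ and sum over $\tau$.

**Lemma 2.3.** *For $0\le\lambda\le1$ and $j\ge1$,*
$$\mathbb E[e^{-\lambda h_v}\mathbf 1\{v\in U_j\}]\le C_j\big(\mathbb E[e^{-\lambda h_v}p_v]+e^{-D/3}\big).$$
*In particular, for large $N$, $\mathbb E|U_j|\le C_jyN$ and $\mathbb P(|U_j|>D^{-1/4}N)\le C_j/k$.*

*Proof.* The case $j=1$ is in (2.1). Suppose $v\in U_{j+1}$ and $p_v\le1/3$. With probability at least $1/2$, a push is split by $S^v$ and is not rejected. It then puts $v$ in $U_j$ and lowers $h_v$. Apply (2.7) and induction. The last claims follow from (2.6). ∎

The next observation will be used twice. Suppose $a$ is rejected by $G$, and $v,w$ lie on opposite sides of $a$ under $\sigma(G+a)$. Then
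$$\sigma(G+a)\text{ is determined by }G,v,w\text{ and the labels.}\tag{2.8}$$
Indeed, it is obtained by flipping the cheapest set that contains exactly one of $v,w$, since every such set splits $a$.

**Lemma 2.4.** *For an essential clause $a$, divide $[N]$ into the two parts where $\sigma(G-a)$ and $\sigma$ agree and disagree. Consider the essential critical clauses whose large side lies in a part of size at most $xN$. Their expected number is at most $CyDx^{k-2}N+o(N)$.*

*Proof.* Apply the Mecke formula. Reveal the variable $v$ for which $a$ is critical, and one other variable $w$. A competitor of $G-a$ must separate them, which has probability at most $\bar p+o(1)$. By (2.8) the two parts are then known, and the other $k-2$ variables must fall in the part containing $w$. ∎

### 2.3. A differential equation

For $z=y_*(1+O(1/k))$ put
$$M(\lambda)=\exp\{D(1-z)(e^\lambda-1)+D(e^{-\lambda}-1)\},\qquad\varphi(\lambda)=\mathbb E_\chi\big[e^{-\lambda h_v}\big(e^\lambda(p_v-z)+A_v^{\rm e}/D\big)\big].$$
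Then (2.4) says that
$$\big(\mathbb E_\chi m(\lambda)/M(\lambda)\big)'=-D\varphi(\lambda)/M(\lambda)+o(1).\tag{2.9}$$
On $[0,1]$ we have $(\ln M)''\asymp D$. The minimum of $M$ is attained at $-\frac12\ln(1-z)\in[0.58y,0.6y]$, and it equals $\exp\{-D(1-\sqrt{1-z})^2\}\asymp2^{-k/2}$. Since $Dy^2=k$,
$$\int_0^y\frac DM\asymp\int_0^1\frac DM\asymp\sqrt d,\qquad\int_0^{y/4}\frac DM\le e^{-ck}\sqrt d .\tag{2.10}$$

**Proposition 2.5.** *For $y\le\lambda\le1$, whp $m(\lambda)\le C/(\lambda\sqrt d)$. In particular whp $m(y/4)\le m(y)^{1/4}\le e^{-ck}$.*

*Proof.* Take $z=y_*(1-3/k)$. For bounded $f\ge0$, use (2.1), and then (2.6) with $\chi$ multiplied by the average of $f(h_v)$. This gives $\mathbb E_\chi[f(h_v)(p_v-z)]\ge-o(1)$. Hence $e^{-\lambda}\varphi(\lambda)$ is nonnegative and nonincreasing, up to $o(1)$.

Integrating (2.9) over $[0,y]$ now gives $\varphi(\lambda)\le Cd^{-1/2}\mathbb E\chi+o(1)$ for $y\le\lambda\le1$. On the other hand, (2.4) gives
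$$\varphi(\lambda)+o(1)\ge(2\sinh\lambda-ze^\lambda)\,\mathbb E_\chi m(\lambda)\ge\tfrac\lambda2\,\mathbb E_\chi m(\lambda).$$
Since $\chi$ is arbitrary, the claim follows. ∎

## 3. Interactions among soft variables

In this section we bound the interaction
$$Q(S)=h(S)-\Delta(S)$$
uniformly over small sets (§3.1). We then prove the pseudogap upper bound (§3.2), and bound the size of competitors and the number of optimal assignments (§3.3).

### 3.1. Uniform bound on the interaction

**Lemma 3.1.** *There are absolute constants $\lambda_*\in(0,1)$ and $C_0\ge1$ with the following property. Let $y\le\lambda\le\lambda_*$ and $|s|\le4$. Let $\langle\cdot\rangle$ be the average over $S$ with weights*
$$\gamma(|S|)\exp\{\lambda[sQ(S)-(1+|s|/4)h(S)]\},$$
*where $\gamma\ge0$ is deterministic and vanishes above $k^{-3/2}N$. For every localizer, uniformly in $s$ and $\gamma$,*
$$|\mathbb E_\chi\langle Q(S)\rangle|\le\mathbb E_\chi\big\langle C_0\lambda K|S|^2/N+h(S)/4\big\rangle+o(N).$$

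*Proof.* Write $\mathbf E=\mathbb E_\chi\langle\cdot\rangle$, $\delta=|S|/N$ and $j_a=|S\cap\partial a|$. It suffices to bound $|\mathbf EQ|$ by $C\mathcal R$, where
$$\mathcal R=\mathbf E[\lambda K\delta^2N+k(\delta+y)h(S)]+o(N).$$
We have $Q=\sum_{a\in G}q_a$, with
$$q_a=\mathbf 1\{a\text{ is critical for a variable of }S\}-(j_a-1)\mathbf 1\{\sigma\text{ violates }a\}-\mathbf 1\{\sigma^S\text{ violates }a\}.$$
This vanishes if $j_a\le1$, and its average over the signs of $a$ is zero. Moreover, $|q_a|$ is at most a sum, over ordered pairs $v\ne w$ in $S\cap\partial a$, of three indicators: that $a$ is critical for $v$, violated by $\sigma$, or violated by $\sigma^S$. For given $v,w$, each of these classes has measure $O(K/N)$.

Let $W(G,\tau,S)$ be $\chi$ times the normalized weight of $S$, and let $\omega_a=W(G+a,\tau,S)/W(G,\tau,S)$. One clause contributes at most $6\lambda j_a$ in absolute value to the exponent. Averaging over an independent copy $S'$ of $S$, we get
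$$\omega_a^{\pm1}\le(1+o(1))\big\langle\exp\{6\lambda(j_a+|S'\cap\partial a|)\}\big\rangle .\tag{3.1}$$
If at most three variables of $a$ are fixed and the others are uniform, the right side has mean $1+O(\lambda)$. This does not require $\tau$ to be optimal. By (2.2) and (2.3),
$$\mathbf EQ=\mathbf E\int q_a(\omega_a-1)\,da-\mathbf E\int_{\text{rejected}}q_a\omega_a\,da+\mathbf E\sum_{a\text{ essential}}q_a .$$
The first term is $O(\mathcal R)$ by (3.1).

*Rejected clauses.* By (2.1), a violated clause through $v,w$ is rejected with probability at most $C(p_v+p_w)+o(1)$. So the second term is at most $C\,\mathbf E[K\delta\sum_{v\in S}(\lambda+p_v)]+o(N)$ in absolute value. Lemma 2.2 with $\Psi=W$, applied for each $S$, bounds this by $C\mathcal R$.

*Essential clauses when $u\le1/(10k)$.* Let $Y^{\rm e}=\sum_{a\text{ essential}}|q_a|$. We charge each contributing clause to pairs $(v,w)$ on its opposite sides.

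- A clause critical for $v\in S$ is charged to each pair with $w\in S\cap\partial a$, $w\ne v$.
- A clause violated by $\sigma^S$ with $j_a\ge2$ is charged, with weight $2/k$, to each pair with $v\in S\cap\partial a$ and $w\in\partial a\setminus S$. There are at least $k/2$ such pairs.

By (3.1), the integral of $\omega_a$ against the charge of $(v,w)$ is at most $CI(v,w)$. Here $I(v,w)=K/N$ if $v,w\in S$, and $I(v,w)=K\delta/N$ if $v\in S$, $w\notin S$.

Suppose $\tau=\sigma(G_0+a)\ne\sigma(G_0)$, where $a$ has $v,w$ on opposite sides and $u(G_0+a)\le1/(10k)$. Take clauses $b,b'$ that are critical under $\tau$ for $v,w$ respectively, with their other variables outside $U(G_0+a)$. Every assignment that beats $\tau$ in $G_0$ comes from a competitor of $G_0+a$ containing exactly one of $v,w$. It therefore violates exactly one of $b,b'$. Hence $\tau=\sigma(G_0+b+b')$, and at least one of $b,b'$ is essential.

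This applies to at least $3/4$ of all pairs of critical clauses $b,b'$. By (3.1) and Markov's inequality, at least $3/4$ of all pairs have $W(G_0+b+b',\tau,S)\ge cW(G_0,\tau,S)$. Use the Mecke formula to remove $a$ and then to insert $b,b'$. This gives
$$\mathbf E[Y^{\rm e};u\le1/(10k)]\le\frac C{D^2}\,\mathbf E\sum_{v,w}I(v,w)(A_v^{\rm e}A_w+A_vA_w^{\rm e}).$$

The count $A_w$ does not change when we add a violated clause, or a clause critical for $v\ne w$. So for each fixed $S$, Lemma 2.2 lets us replace $A_v^{\rm e}A_w$ by $(h_v+C\lambda D)(h_w+V_w)$. Adding a violated clause does not increase $h_v$, so (2.2) then lets us replace $V_w$ by $CD$. The right side is therefore at most
$$C\,\mathbf E\sum_{v,w}I(v,w)\Big(\lambda+\frac{h_v+h_w}D+\frac{h_vh_w}{D^2}\Big)\le C\mathcal R,$$
where we used $h([N])\le CyDN$ and $y\le\lambda$.

*Essential clauses when $u>1/(10k)$.* Here $\bar p\ge c$. The sum $Y=\sum_{a\in G\text{ satisfied}}|q_a|$ does not change when we add a violated clause. So (2.2) gives
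$$\mathbf E[YH(\sigma)]\le(DN/k)\,\mathbf E[Y(1+C\lambda-\bar p)].$$
By Lemma 2.1(a), $\mathbf E[Y\bar p]\le C\lambda\mathbf EY+o(N)$. By (2.3), $\mathbf EY\le C\,\mathbf E[K\delta^2N]+\mathbf EY^{\rm e}$. Altogether $\mathbf EY^{\rm e}\le C\mathcal R+C\lambda\mathbf EY^{\rm e}$, which proves the claim for small $\lambda_*$. ∎

Put $C_1=4C_0$ and $\delta_\lambda=1/(C_1K\lambda^2)$.

**Proposition 3.2.** *Let $y\le\lambda\le\lambda_*$. Whp, every $S$ with $|S|\le k^{-3/2}N$ satisfies*
$$|\Delta(S)-h(S)|\le\tfrac12h(S)+C\big(Nm(\lambda)/\lambda+\lambda K|S|^2/N\big)+o(N),\tag{3.2}$$
*and*
$$\sum_{|S|\le\delta_\lambda N}\exp\{|S|+2\lambda h(S)-4\lambda\Delta(S)\}\le\exp\{8Nm(\lambda)+o(N)\}.\tag{3.3}$$

*Proof.* For $0\le s\le4$ let
$$F_\pm(s)=\ln\sum_{|S|\le k^{-3/2}N}\exp\Big\{2|S|-\lambda h(S)+s\lambda\Big(\pm Q(S)-\frac{h(S)}4-\frac{C_0\lambda K|S|^2}N\Big)\Big\}.$$
Lemma 3.1 gives $\mathbb E_\chi F_\pm'(s)\le o(N)$ for every localizer. One clause changes $F_\pm$ by $O(k)$. Hence whp
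$$F_\pm(4)\le F_\pm(0)+o(N)\le e^2Nm(\lambda)+o(N).$$
A single term of these sums gives (3.2). The identity $4Q-2h=2h-4\Delta$ gives (3.3). ∎

### 3.2. Upper bound on the soft variables

**Proposition 3.3.** *Whp $m(\lambda)\le C\theta_\lambda$ for all $y\le\lambda\le1$.*

*Proof.* By Proposition 2.5 and monotonicity, it suffices to bound $K\lambda^2m(\lambda)$ over the scales $\lambda=2^{-i}\lambda_*\ge y$. At the smallest scale it is whp at most $e^{-ck}$.

Suppose that the maximum exceeds a large constant with probability bounded below along a subsequence. Look at the maximizing scale. We find deterministic $\lambda\ge2y$ and a large $g$, and a cutoff $\chi$ with $\mathbb E\chi$ bounded below, on whose support
$$m(\lambda)\asymp g\delta,\qquad m(\lambda/2)\le Cg\delta,\qquad\text{where }\delta=1/(K\lambda^2).$$

*An independent sample.* Define $x_v$ by $x_v/(1-x_v)=ze^{-\lambda h_v}$, where $z\asymp1/g$ is chosen so that $\sum_vx_v=\lfloor\delta N\rfloor$. Let $S_0$ contain each $v$ independently with probability $x_v$.

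Conditioning on $|S_0|=\lfloor\delta N\rfloor$ gives a measure covered by Lemma 3.1, with $s=0$. This event has probability at least $1/(N+1)$. Since all degrees are whp $O(\ln N)$, bounded differences show that the conditioning changes the means of $h(S_0)$ and $\Delta(S_0)$ by $o(N)$. Also $\sum_vx_vh_v\le C\delta N/\lambda$. Therefore
$$\mathbb E_\chi\Delta(S_0)\le C(\delta N/\lambda)\,\mathbb E\chi+o(N).\tag{3.4}$$

*Variables with many soft neighbors.* For $a$ critical for $v$, let $f_a=\sum_{w\in\partial a\setminus v}e^{-\lambda h_w}$. Call $a$ light if $f_a\le2$. Let $\beta_v$ be the sum of $f_a/g$ over the light clauses of $G$ critical for $v$.

Since $km(\lambda)$ is whp small, the corresponding integral over all possible light clauses is at least $c\lambda^{-2}$. Adding such a clause changes no flip cost except $h_v$. So (2.3) gives
$$\mathbb E_\chi\frac{e^{-\lambda h_v}\beta_v}{\beta_v+\lambda^{-2}}\ge c\,\mathbb E_\chi\frac{e^{-\lambda h_v}\lambda^{-2}}{\beta_v+\lambda^{-2}}-o(1).$$
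The two expectations add up to $\mathbb E_\chi m(\lambda)$. Call $v$ active if $\beta_v\ge c'\lambda^{-2}$. For a small absolute $c'$, the active variables carry a constant fraction of $\mathbb E_\chi m(\lambda)$.

*A correlated sample.* Define $x_v'$ by $(1-x_v')^2=1-x_v$, and let $S_1$ be an independent sample with probabilities $x'_v$. Let $X_v$ count the light clauses critical for $v$ that meet $S_1\setminus v$. We ignore the $o(N)$ variables and clauses near short cycles.

For active $v$, the variable $X_v$ is a sum of independent Bernoulli variables with parameters $O(1/g)$, and its mean is $\bar X_v\ge c\lambda^{-2}$. Fix a large $R$. By the Poisson and central limit theorems, once $g$ is large the event $X_v\ge\bar X_v+R\bar X_v^{1/2}$ has probability at least some $\kappa(R)>0$. Let $\psi_v$ be its indicator divided by its probability. For other $v$ let $\psi_v=1$. For active $v$ we then have $\operatorname{Cov}(\psi_v,X_v)\ge cR/\lambda$.

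Given $S_1$, let $S_2$ contain each $v$ independently with probability $x_v'\psi_v\le1$. Put $S=S_1\cup S_2$. Each $v$ lies in $S$ with probability $x_v$. Inside a clause that is not a light critical clause, these events are independent. Such a clause contributes equally to the means of $\Delta(S)$ and $\Delta(S_0)$.

Now let $a$ be light and critical for $v$. It is violated by $\sigma^S$ when $S\cap\partial a$ equals $\partial a\setminus v$ or $\{v\}$. By the Harris inequality, the first case is no more likely than for $S_0$. The second is less likely by
$$x_v'(1-x_v')\,\mathbb P(S_2\text{ misses }\partial a\setminus v)\operatorname{Cov}\big(\psi_v,\mathbf 1\{S_1\text{ meets }\partial a\setminus v\}\big).$$
The covariance is nonnegative, and the probability is $1-O(1/g)$. Summing over $a$ and using (3.4),
$$\mathbb E_\chi\Delta(S)\le(C-cR)(\delta N/\lambda)\,\mathbb E\chi+o(N).$$
For large $R$ this contradicts $\Delta\ge0$. ∎

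### 3.3. Size of competitors and upper bound on the entropy

**Lemma 3.4.** *For $0<\delta\le k^{-2}$,*
$$\mathbb E_\chi\mathbf 1\{\rho_1\ge\delta\}\le C(K\delta)^{-1/2}\,\mathbb E\chi+o(1),\qquad\mathbb P(\rho_j\ge\delta)\le C_j(K\delta)^{-1/2}+o(1).$$

*Proof.* We may assume $K\delta\ge\lambda_*^{-2}$. Let $\delta\le\delta'\le k^{-3}$ and $\lambda=(K\delta')^{-1/2}$. Suppose $\hat\Delta(S)<j$ and $\delta'\le|S|/N\le2\delta'$. By (3.2) and Proposition 3.3, whp $h(S)\le C|S|/\lambda$. Jensen's inequality then gives $\sum_{v\in U_j}e^{-\lambda h_v}\ge c\delta'N$.

For $j=1$, (2.1) and (2.5) show that such a set exists with $\mathbb E_\chi$-mass at most $C\lambda\,\mathbb E\chi+o(1)$. For general $j$ and $\chi=1$, use Lemma 2.3 as well. Sum over dyadic $\delta'$.

By Lemma 2.1(b), the remaining case is $\rho_j\ge1/3$. It is bounded by (2.6) or by Lemma 2.3, since $y\le(K\delta)^{-1/2}$. ∎

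**Proposition 3.5.** *Whp $\ln Z\le C\theta N$.*

*Proof.* Fix a small constant $\lambda$ for which the first bound of Lemma 3.4 at $\delta_\lambda$ is at most $\frac12\mathbb E\chi+o(1)$. By (3.3) and Proposition 3.3, whp either $\rho_1\ge\delta_\lambda$ or $\ln Z\le C'\theta N$. Let $\Phi$ be a nondecreasing Lipschitz function of $N^{-1}\ln Z$ that equals $0$ below $C'\theta$ and $1$ above $2C'\theta$.

If $\sigma$ satisfies a new clause $a$, then $Z(G+a)$ is the number of optima of $G$ that satisfy $a$. If $\sigma$ violates $a\in G$, then $Z(G-a)$ is the number of optima of $G$ that violate $a$. Given $G$ and $a$, the probability that $\sigma$ lies in such a class and the class has size below $Z/N$ is at most $1/N$.

So neither move lowers $\Phi$, except by $o(1)$ on average. These are the two directions used in the proof of Lemma 2.2. Hence (2.5), and the bound $\mathbb E_\chi\bar p\le Cy\,\mathbb E\chi+o(1)$, hold with $\Phi$ in place of $\chi$. The first bound of Lemma 3.4 then holds as well, and
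$$\mathbb E\Phi\le\mathbb E[\Phi;\rho_1\ge\delta_\lambda]+o(1)\le\tfrac12\mathbb E\Phi+o(1).\qquad∎$$

## 4. Barriers and lower bound on the soft variables

In this section we prove the following converse to Proposition 3.3.

**Proposition 4.1.** *There is an absolute $\lambda_0>0$ such that, for $2y\le\lambda\le\lambda_0$ and $\epsilon>0$,*
$$\mathbb P(m(\lambda)\le\epsilon\theta_\lambda)\le C(\epsilon+1/k)+o(1).$$

Since $\pi(t)\ge m(\lambda)-e^{-\lambda t/2}m(\lambda/2)$, it follows that for some $C(\epsilon)\ge2$,
$$\mathbb P\big(\pi(C(\epsilon)/\lambda)<\epsilon\theta_\lambda/2\big)\le C(\epsilon+1/k)+o(1).\tag{4.1}$$

### 4.1. Moves inside a barrier

Fix $y\le\lambda\le\lambda_*$ and $0<\rho\le\delta_\lambda/4$. Define the barrier event
$$\mathfrak B=\Big\{\sum_{\rho N<|S|\le4\rho N}e^{-4\lambda\Delta(S)}\le\tfrac1{10}\Big\}.$$
Call an essential clause $a$ **near** if $\sigma(G-a)=\sigma^S$ with $|S|\le\rho N$. Put $u^*=\min\{u,1/(2k)\}$ and
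$$\Xi=u^*\mathbf 1\{\rho_1\le\rho\}+\frac{\#\{\text{near essential critical clauses}\}}{DN}.$$

**Lemma 4.2.** $\mathbb E[\Xi;\mathfrak B]\le C\lambda(\rho+\theta_\lambda/k)+o(1)$.

*Proof.* Give the sets $S$ with $|S|\le3\rho N$ the weights $e^{-4\lambda H(\tau^S)}$, and let $\mu_v(G,\tau)$ be the probability that $v\in S$. One clause changes $\mu_v$ by a factor at most $e^{8\lambda}$. We have $\sum_v\mu_v\le3\rho N$. At $\tau=\sigma$, Jensen's inequality and (3.3) give $\sum_v\mu_vh_v\le C\theta_\lambda N/\lambda$ whp. By Lemma 2.2,
$$\mathbb E[\mu_v(p_v+A_v^{\rm e}/D)]\le C\lambda(\rho+\theta_\lambda/k)+o(1).\tag{4.2}$$

Call $(G_0,a,v)$ a **simple move** if $a$ is rejected by $G_0$ and $\sigma(G_0+a)=\sigma(G_0)^S$, with $|S|\le\rho N$ and $S\cap\partial a=\{v\}$. Then $a$ is essential and critical for $v$ in $G_0+a$.

Suppose $\mathfrak B$ holds for one of the two formulas. Consider the ball of radius $\rho N$ around its optimum. In that formula, this ball carries at least $10/11$ of the weight of the ball of radius $3\rho N$ around either optimum. Each of its points disagrees at $v$ with exactly one of the two optima. Hence
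$$\mu_v(G_0,\sigma(G_0))+\mu_v(G_0+a,\sigma(G_0+a))\ge c.$$
By (4.2) and the Mecke formula, the total measure of these simple moves is at most $CDN\lambda(\rho+\theta_\lambda/k)+o(N)$.

A near essential critical clause either comes from a simple move or has its large side inside the flipped set. By Lemma 2.4, clauses of the second kind contribute at most $Cy\rho+o(1)$ to $\mathbb E\Xi$.

Finally suppose $\rho_1\le\rho$, and let $U^*$ consist of the $\lfloor u^*N\rfloor$ variables with the smallest $r_v$. For $v\in U^*$, at least one third of the violated clauses at $v$ have their other variables outside $U^*\cup S^v$. The cheapest excitation splitting such a clause is $S^v$, so the clause gives a simple move. This bounds the first term of $\Xi$. ∎

### 4.2. Proof of Proposition 4.1

Let $\epsilon_1=1/(100C_1)$. We may assume $\epsilon\le\epsilon_1/2$. Put $\rho=20\epsilon\theta_\lambda$. Let $\chi^*$ be a Lipschitz function of $m(\lambda)$ that equals $1$ below $\epsilon\theta_\lambda$ and $0$ above $2\epsilon\theta_\lambda$. By (3.3), whp on its support $\mathfrak B$ holds and no competitor has density in $[\rho,\delta_\lambda]$.

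Consider the scales $\lambda^{(i)}=2^{-i}\lambda\ge2y$, and put $g_i=K(\lambda^{(i)})^2m(\lambda^{(i)})$. Let $\psi$ be a Lipschitz cutoff that equals $1$ below $\epsilon_1$ and $0$ above $2\epsilon_1$. Then $\chi^*$ is the sum of the functions
$$\chi_i=\chi^*(1-\psi(g_i))\prod_{l<i}\psi(g_l)\quad(i\ge1),\qquad\chi_\infty=\chi^*\prod_l\psi(g_l).$$
If $g_l\le2\epsilon_1$, then (3.3) whp excludes competitors with density in $[\delta_{\lambda^{(l)}}/5,\delta_{\lambda^{(l)}}]$. These intervals overlap for consecutive $l$. We also note from (2.1) that, for every $\lambda'\ge0$,
$$\frac1N\sum_ve^{-\lambda'h_v}p_v\le(1+2km(\lambda'))\,u^*.\tag{4.3}$$

*The term $\chi=\chi_i$.* On its support, whp $\rho_1>\rho$ implies $\rho_1\ge\delta_{\lambda^{(i-1)}}$. Apply (2.4) at $\lambda'=B\lambda^{(i)}$, where $B$ is a large absolute constant and $\lambda_0=\min\{\lambda_*,1/B\}$. When $\rho_1>\rho$, use $p_v\le1$ and $A_v^{\rm e}\le h_v+3D+(V_v-3D)_+$. Otherwise every essential clause is near, and we use (4.3). This gives
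$$2\lambda'\,\mathbb E_\chi m(\lambda')\le6\,\mathbb E_\chi[m(\lambda');\rho_1>\rho]+C\,\mathbb E_\chi[\Xi+(V_v-3D)_+]+o(1).$$
By Lemma 3.4 with the localizer $\chi m(\lambda')$, the first term on the right is at most $C\lambda^{(i)}\mathbb E_\chi m(\lambda')+o(1)$. For large $B$ it is absorbed by the left side.

On the support of $\chi$ we have $g_i\ge\epsilon_1$, so whp $m(\lambda^{(i)}/2)\le Cm(\lambda^{(i)})$. Since $m$ is log-convex, $m(\lambda')\ge cm(\lambda^{(i)})$. Hence $\lambda'm(\lambda')\ge c/(K\lambda^{(i)})\ge c\lambda\theta_\lambda$, and
$$\lambda\theta_\lambda\,\mathbb E\chi_i\le C\,\mathbb E_{\chi_i}[\Xi+(V_v-3D)_+]+o(1).\tag{4.4}$$

*The term $\chi=\chi_\infty$.* Now the excluded intervals reach past $k^{-3}$. By Lemma 2.1(b), whp every competitor has density at most $\rho$ or at least $1/3$. In the second case $\bar p\ge1-2(2/3)^k$. Taking $z=y_*(1+1/k)$, we get from (2.6) that
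$$\mathbb E_\chi[m(\lambda');\rho_1\ge1/3]\le z\,\mathbb E_\chi m(\lambda')+o(1).$$
The essential critical clauses that are not near are counted by Lemma 2.4 with $x=2/3$. Together with (4.3) and Proposition 2.5, this gives
$$\varphi(\lambda')\le C(1+k\mathbf 1\{\lambda'\le y/4\})\,\mathbb E_\chi\Xi+Cy(2/3)^k+o(1).$$
Integrate (2.9) over $[0,1]$, using (2.10) and $M(1)\ge2$. Since $\sqrt d\,y(2/3)^k\le e^{-ck}$,
$$\mathbb E\chi_\infty\le C\sqrt d\;\mathbb E_{\chi_\infty}\Xi+e^{-ck}+o(1).\tag{4.5}$$

Finally, $\sqrt d\le1/(\lambda\theta_\lambda)$. Adding (4.4) and (4.5) and applying Lemma 4.2, we obtain
$$\mathbb E\chi^*\le\frac{C\,\mathbb E[\Xi;\mathfrak B]}{\lambda\theta_\lambda}+e^{-ck}+o(1)\le C(\epsilon+1/k)+o(1).\qquad∎$$

## 5. Rigidity and free variables

In this section we prove Theorem 1.4 (§5.1–5.3), produce free variables (§5.4), and conclude (§5.5).

We argue along an arbitrary sequence of parameters $(k,\alpha,N)$ with $k\to\infty$ and $D\ge k^8$. We take $N$ to grow so fast that all errors vanishing as $N\to\infty$ are negligible. From now on, $o(1)$ and tightness refer to this sequence. Put $T_j=K|U_j|/N$. Theorem 1.4 follows once every $T_j$ is tight along every such sequence. By Lemma 3.4, $K\rho_j$ is tight.

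### 5.1. Reduction to competitors

**Lemma 5.1.** *For each $j$, the ratio $T_j/(1+T_1)$ is tight.*

*Proof.* For $v\in U$, let $x_v$ be $N\rho_1$ plus the size of the union of the competitors that avoid $v$. We claim that at most $2x$ variables have $x_v\le x$. This is clear if $|U|\le2x$. Otherwise each such $v$ lies in $S^w$ for more than half of the $w\in U$, and these sets have size at most $x$. The claim follows by double counting. Consequently, for every formula,
$$\sum_{v\in U}(x_v|U|)^{-1/2}\le3.\tag{5.1}$$

Now let $x=|U|+N\rho_j+N/K$. Let $\mathcal E$ be the event that $Bx\le|U_j|\le D^{-1/4}N$ and that at most $N/(2K)$ variables have $V_v>2D$. Take $v\in U_j$ and push it $\lfloor r_v\rfloor$ times, obtaining $G'$. On $\mathcal E$, with probability at least $1/2$ the other variables of the new clauses avoid $U_j$.

In that case $\sigma(G')=\sigma$ and $v\in U(G')\subseteq U_j(G)$. Every competitor of $G'$ has $\hat\Delta<j$ in $G$, and it is a competitor of $G$ if it avoids $v$. Hence $x_v(G')\le x$, and
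$$|U_j(G)|^{-1}\le\big(B\,x_v(G')\,|U(G')|\big)^{-1/2}.$$
Sum over the $v\in U_j$ with $V_v\le2D$, and apply (2.7) and (5.1). This gives $\mathbb P(\mathcal E)\le C_jB^{-1/2}$. The two auxiliary conditions in $\mathcal E$ hold with probability $1-o(1)$. ∎

### 5.2. Stability at one variable

Fix $R$ and a large integer $\ell$, and put $\lambda=\ell^{-3/4}$. Let $G^v$ be $G$ without the clauses at $v$. Call a collection of clauses critical for $v$ **strong** if at least $\ell$ of them meet a common set $S\not\ni v$ with
$$|S|\le\ell RN/K,\qquad H_{G^v}(\sigma^S)-H_{G^v}(\sigma)\le\ell/2.$$
Call $v$ **rich** if an independent Poisson sample of clauses critical for $v$, with intensity $\frac\lambda3da$, is strong with probability at least $1/2$. Richness depends only on $(G^v,\sigma)$.

**Lemma 5.2.** $\mathbb E[e^{-\lambda h_v};v\text{ is rich}]\le C\big(\ell^{-1/4}+R\ell^{-3/4}+o(1)\big)\theta_\lambda$.

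*Proof.* Write $f=e^{-\lambda h_v}$. Mark each clause independently with probability $\lambda$. Let $\mathcal N$ be the collection of marked clauses critical for $v$, and let $\mathcal S$ be the event that $\mathcal N$ is strong.

Fix a value $\tau$ of $\sigma$, the labels, and all other clauses. The weight $f$ changes the intensity of $\mathcal N$ to $\lambda e^{-\lambda}da$. Both $\mathcal S$ and $\{\sigma=\tau\}$ are increasing in $\mathcal N$. By the Harris inequality, $\mathbb E[f;\text{rich}]\le2\,\mathbb E[f;\mathcal S]$.

On $\mathcal S$ choose a witness $S$ as a function of $(G^v,\sigma,\mathcal N)$. Among the clauses at $v$ that meet $S$, define three counts:

- $Y^-$ counts those that are unmarked, critical for $v$, and not essential;
- $Y^{\rm e}$ counts those that are essential and violated by $\sigma^{S\cup v}$;
- $Y^+$ counts the remaining ones violated by $\sigma^{S\cup v}$.

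Optimality of $\sigma$ gives
$$0\le\Delta(S\cup v)\le\ell/2+h_v-\ell-Y^-+Y^++Y^{\rm e}.\tag{5.2}$$

Among possible clauses at $v$ that meet $S$, those critical for $v$ and those violated by $\sigma^{S\cup v}$ form two disjoint classes of the same measure $I\le\ell R$. Adding a clause counted by $Y^\pm$ does not change $\mathcal S$ or $S$. So (2.2) and (2.3) give
$$\mathbb E[f(Y^+-Y^-);\mathcal S]\le\big(e^\lambda-(1-\lambda)e^{-\lambda}\big)\,\mathbb E[fI;\mathcal S]\le C\lambda\ell R\,\theta_\lambda.$$

Let $\mathcal O=\{v\notin U,\ u\le D^{-1/4}\}$. By (2.5), Lemma 2.3 and Proposition 3.3, $\mathbb E[f;\mathcal O^c]\le(C\lambda+o(1))\theta_\lambda$. Adding a satisfied clause can only shrink $U$, so (2.3) also gives $\mathbb E[fY^-;\mathcal S\cap\mathcal O^c]\le\ell R\,\mathbb E[f;\mathcal O^c]$.

Now let $a$ be counted by $Y^{\rm e}$ on $\mathcal O$. Write $\sigma(G-a)=\sigma^{S'}$, where $S'\subseteq U$. The side of $a$ opposite to $v$ lies in $S'$, and the side of $v$ lies in $S\cup v$. By (2.8), the formula $G-a$ with its marks, together with $v$ and one variable of the opposite side, determines both $S'$ and $S$. The remaining $k-2$ variables lie in $S\cup S'$. By the Mecke formula,
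$$\mathbb E[Y^{\rm e};\mathcal S\cap\mathcal O]\le CK(2D^{-1/4})^{k-2}=o(\theta).$$
Multiply (5.2) by $f$ and integrate over $\mathcal S\cap\mathcal O$. Since $\mathbb E[fh_v]\le C\theta_\lambda/\lambda$, the claim follows. ∎

### 5.3. A random walk on formulas

*Proof of Theorem 1.4.* By Lemma 5.1 it suffices to show that $T_1$ is tight. Passing to a subsequence, we may assume that $K/\sqrt d$ is bounded or tends to infinity.

If it is bounded, then for every small constant $\lambda$, whp $m(\lambda)\le\delta_\lambda/40$. By (3.3), $\mathfrak B$ holds whp with $\rho=\delta_\lambda/4$. Lemma 4.2 gives $\mathbb E[Ku^*;\rho_1\le\rho]\le C/\lambda$, and Lemma 3.4 gives $\mathbb P(\rho_1>\rho)\le C\lambda$. So $T_1$ is tight.

Now suppose $K/\sqrt d\to\infty$, so that $\theta_\lambda=1/(K\lambda^2)$ eventually for each fixed $\lambda$. Suppose $T_1$ is not tight. Along a subsequence, there are constants $B,R,c_0>0$ and sequences $T,J\to\infty$ such that the event
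$$\mathcal G=\{T_1\ge T,\ \rho_1\le R/K,\ |U_2|\le B|U|,\ |U_J|\le N/k^2\}$$
has probability at least $c_0$. In the rest of this proof, constants may depend on $B,R,c_0$, but not on $\ell$.

*The walk.* Fix the labels. Join $G\in\mathcal G$ to $G+a$ when $a$ is violated, has one variable $w\in U$, and has its other variables outside $U_J$. We call $w$ the **pivot**. Along this edge the optimum changes by flipping $S^w$. Give the edge the conductance
$$\frac{\mathbb P(G)\,da(\{a\})}{D\,|U(G)|}.$$
Delete the edge if $A_w>12D$ at the optimum of $G+a$.

Lemma 2.1(c) implies that $\sum_wA_w\mathbf 1\{A_w>12D\}\le2N/k^2$ whp. By the Mecke formula, the deleted edges have total conductance $o(1)$ on average over the labels. The remaining total is at least $c_0/2$.

Let $\nu(G)$ be the sum of the conductances at $G$. Edges that add a clause contribute at most $\mathbb P(G)$. For an edge that removes $a$, the pivot lies in $U(G)$, and $U(G)\subseteq U_2(G-a)$. Hence $|U(G-a)|\ge|U(G)|/B$, and
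$$\nu(G)\le(1+12B)\,\mathbb P(G).$$
The edges at $G$ with any given pivot have total conductance at most $13K\,\mathbb P(G)/(TN)$. The formulas with $\nu(G)<T^{-1/2}\mathbb P(G)$ have total $\nu$-mass $o(1)$. From every other formula, the random walk uses any given pivot with probability at most $q=13K/(N\sqrt T)$.

Sample the labels and $G_0$ proportionally to $\nu$, and run the walk $G_0,\dots,G_\ell$. It is stationary and reversible, and the law of each $G_i$ is at most $C\,\mathbb P$. Let $\sigma_i=\sigma(G_i)$. Let $a_i,w_i,S_i$ be the clause, pivot and flipped set of step $i$.

Call the path **regular** if it avoids the exceptional formulas above and $w_i\notin S_l$ for all $l\ne i$. For $l<i$ this condition fails with probability at most $qRN/K+o(1)=o(1)$. For $l>i$ the same holds by reversibility. So the path is regular with probability $1-o(1)$.

In any formula on the path, every $\sigma_l$ has $\hat H$ within $\ell<J$ of the minimum. So the other variables of $a_i$ are never flipped. On a regular path, each pivot is flipped exactly once. An added clause is therefore violated by $\sigma_0$ and satisfied by $\sigma_\ell$, and the opposite holds for a removed clause. For $v$ outside the clauses $a_i$, this gives
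$$\big[H_{G_0^v}(\sigma_\ell)-H_{G_0^v}(\sigma_0)\big]+\big[H_{G_\ell^v}(\sigma_0)-H_{G_\ell^v}(\sigma_\ell)\big]=\ell.\tag{5.3}$$

*Many variables are soft at both ends.* Let $\lambda=\ell^{-3/4}$ and $n=\theta_\lambda N$. Write $\sigma_\ell=\sigma_0^S$. Then $|S|\le\ell RN/K\le n$, and $S$ costs at most $\ell$ in $G_0$. By (3.2), $h(S)\le Cn/\lambda$ in $G_0$.

By (4.1), with probability at least $0.9$ there is a set $S'$ of $\lfloor cn\rfloor$ variables with flip costs at most $C/\lambda$ in $G_0$. By (3.2) again, $S\triangle S'$ costs at most $Cn/\lambda$ in $G_0$. Flipping $S'$ from $\sigma_\ell$ then costs at most $Cn/\lambda$ in $G_\ell$. Applying (3.2) in $G_\ell$, we find that half of $S'$ has flip cost at most $C/\lambda$ there too.

Call $v$ **successful** if the path is regular, $v$ is outside the clauses $a_i$, $h_v(G_0)\le C/\lambda$, and the first bracket of (5.3) is at most $\ell/2$. By (5.3) and reversibility, the expected number of successful variables is at least $cn$. Whp at most $Cn$ variables have $h_v(G_0)\le C/\lambda$. So, in expectation, at least $cn$ variables have conditional probability of success at least $c'$, given $G_0$ and the labels.

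*These variables are rich.* Fix $G_0$, the labels, and such a variable $v$. Let $\Pi$ be the law of $(w_1,\dots,w_\ell)$ restricted to the event of success. It has mass at least $c'$. Its marginal on any index set $I$ is pointwise at most $q^{|I|}$.

Take the Poisson sample in the definition of richness, and divide its clauses into $\ell$ batches. Up to an error $o(1)$ in total variation, each batch supplies $n_0\ge c\lambda K/\ell$ independent uniform variables. Let $Y$ be the average of $(N-1)^\ell\,\Pi(x)$ over all tuples $x$ with one variable from each batch. Then
$$\mathbb EY\ge c',\qquad\operatorname{Var}Y\le\sum_{I\ne\emptyset}(Nq/n_0)^{|I|}=o(1).$$
With probability $1-o(1)$, the sample thus contains all pivots of a successful path, in distinct clauses. The set $S\setminus v$ of that path shows that the sample is strong.

We conclude that $\mathbb E[e^{-\lambda h_v};v\text{ is rich}]\ge c\,\theta_\lambda$, with $c$ independent of $\ell$. For large $\ell$ this contradicts Lemma 5.2. ∎

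### 5.4. From soft variables to free variables

**Proposition 5.3.** *Along the sequence, $\mathbb E\pi(0)/\theta$ is eventually bounded away from zero.*

*Proof.* By (4.1) there is an absolute integer $L$ with $\mathbb P(\pi(L)\ge c\theta)\ge3/4$. Let $j=L+2$. Call a satisfied clause at $v$ **binding** in either of two cases:

- type I: it is critical for $v$ and has another variable in $U_j$;
- type II: its side opposite to $v$ is contained in $U_j$.

For an integer $n$, let $J=j+2n$. Choose $B=B_n\ge1$ with $\mathbb P(T_{J+2}\le B)\ge0.9$. Call a clause **crowded** if at least $k/2$ of its variables lie in $U_J$. Call $v$ **$n$-good** if $h_v\le L$, $V_v\le2D$, no clause at $v$ is crowded, $T_{J+2}\le B$, and Lemma 2.1(c) holds.

When $T_{J+2}\le B$, we have $U_J(G)\subseteq U_{J+1}(G-a)\subseteq U_{J+2}(G)$ for each $a\in G$. By the Mecke formula, the expected number of variables in crowded clauses on this event is at most $dN2^kD^{-k/8}=o(\theta N)$.

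*Rewiring.* Let $v$ be $n$-good, and choose at most $n$ binding clauses at $v$. Replace each of type I by a uniformly random clause critical for $v$. In each of type II, replace $v$ by a uniformly random variable, keeping the signed value under $\sigma$. Call the result $G'$. With probability at least $1/2$ all new variables lie outside $U_J(G)$, and we restrict to this event.

Let $S\subseteq U_J(G)$. Since the old clauses are not crowded, if $\sigma^S$ violates one of them then it violates its replacement. Every other excitation has $\hat\Delta\ge J-n$ in $G'$. It follows that $\sigma(G')=\sigma$, and that
$$U_j(G')\subseteq U_j(G)\subseteq X:=U_{j+n}(G')\subseteq U_J(G).$$
The counts $A_v$ and $V_v$ are unchanged.

We now count the ways to undo one replacement, as in the Mecke formula. For type I, we choose one of at most $3D$ critical clauses, with weight $1/D$, and integrate over critical clauses meeting $X\setminus v$. The total is at most $3B$. For type II, we choose a clause with a side in $X$ and a position in it, with weight $1/N$. By Lemma 2.1(c) the total is at most $7B$.

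Hence for $F\ge0$, with the inner sum over choices of at most $n$ binding clauses,
$$\mathbb E\Big[\mathbf 1\{v\text{ is }n\text{-good}\}\sum F(G',v)\Big]\le C_n\,\mathbb EF(G,v).\tag{5.4}$$

First take $n=1$ and $F=\mathbf 1\{h_v\le L\}$. The expected total number of binding clauses at $1$-good variables is then at most $C\theta N$. So for a large constant $n$, in expectation at least $c\theta N$ variables are $n$-good and have at most $n$ binding clauses.

Rewire all the binding clauses of such a variable $v$. Let $S\ni v$ be an excitation of $G'$ with $\Delta(S)\le L$, so that $S\subseteq U_j(G)$. Flipping $S\setminus v$ keeps every critical clause of $v$ critical, and creates no violated clause at $v$. Therefore
$$\Delta(S)\ge h_v+\Delta(S\setminus v).\tag{5.5}$$
By (5.4), the following event $\mathcal D$ has probability at least $c\theta$:

- $h_v\le L$ and $V_v\le2D$;
- the excitations with $\Delta\le L$ cover at most $N/k^2$ variables;
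- each of these excitations that contains $v$ satisfies (5.5).

The event $\mathcal D$ depends on $(G,\sigma,v)$ and not otherwise on the labels.

*Pushing.* On $\mathcal D$, push $v$ exactly $h_v$ times, obtaining $G''$. With probability at least $1/2$, the other variables of the new clauses avoid all excitations with $\Delta\le L$. By (5.5), $\sigma$ is then optimal in $G''$ and $v$ is free. Moreover, every optimum of $G''$ is an optimum of $G$, possibly with $v$ flipped. Hence $Z(G'')\le2Z(G)$.

Apply (2.7) with $F(G,\tau,v)=\mathbf 1\{\tau\text{ is optimal},\,h_v=0\}/Z(G)$. Summing over $\tau$ and over the number of pushes gives $\mathbb P(\mathcal D)\le C\,\mathbb E\pi(0)$. ∎

### 5.5. Proof of main theorems

*Proof of Theorem 1.3.* The upper bound follows from Proposition 3.3 with $\lambda=\max\{y,1/(t+1)\}$. The sequence in Proposition 5.3 was arbitrary, so there are absolute $c,k_0$ with $\liminf_N\mathbb E\pi(0)\ge c\theta$ for all $k\ge k_0$. This gives the lower bound for bounded $t$. For larger $t$, apply (4.1) with a small constant $\epsilon$ and $\lambda=C(\epsilon)/t$. ∎

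*Proof of Theorem 1.1.* The upper bounds follow from Proposition 3.5 and $Z\le2^N$. For the lower bound, fix $G$. The Shannon entropy of a uniformly random optimal assignment is $\ln Z$. By the chain rule, this is at least the sum over $v$ of the entropy of $\sigma_v$ given all other coordinates. That conditional entropy is $\ln2$ times the probability that $v$ is free. Hence
$$\mathbb E\ln Z\ge N\ln2\cdot\mathbb E\pi(0),$$
and Theorem 1.3 applies. ∎

## 6. Moment estimates

In this final section we prove Lemma 2.1. The argument is a simple form of the moment method of [ANP].

*Proof of Lemma 2.1.* Let $\mu=D/k$, so that $\mu y_*^2=2\ln2$. For a fixed $\tau$, the energy $H(\tau)$ is Poisson$(\mu N)$. Hence
$$\mathbb P\big(H(\tau)\le\mu N(1-z)\big)\le e^{-\mu Nz^2/2}.\tag{6.1}$$
A union bound gives the lower bound on $H(\sigma)$ in (a).

For two assignments at distance $\delta N$, the clauses violated by both have measure $\mu N(b+o(1))$, where $b=(1-\delta)^k+\delta^k$. The sum of the two energies is compound Poisson with variance $2\mu N(1+b+o(1))$. So both energies are at most $\mu N(1-z)$ with probability at most $\exp\{-\mu Nz^2/(1+b)+o(N)\}$.

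Let $\mathrm{Ent}$ be the binary entropy. The exponential rate of the expected number of such pairs is at most
$$\ln2+\mathrm{Ent}(\delta)-\frac{\mu z^2}{1+b}.\tag{6.2}$$
If $z=y_*(1-O(k^{-3}))$ and $\delta\le k^{-1/2}$, then $1-b\ge\frac12\min\{k\delta,1\}$, and (6.2) is at most
$$\big(1-(z/y_*)^2\big)\ln2+\mathrm{Ent}(\delta)-\tfrac18\min\{k\delta,1\}.\tag{6.3}$$

*(a)* Condition on there being $\lfloor\alpha N\rfloor$ clauses. This increases the preceding bounds by at most a polynomial factor. Take $z=y_*(1-k^{-3})$, and let $X$ count the assignments with energy exactly $\lfloor\mu N(1-z)\rfloor$. Since $y\le k^{-7/2}$, Stirling's formula gives $\mathbb EX=2^{(2+o_k(1))N/k^3}$.

By symmetry we may assume $\delta\le1/2$. For $\delta\le k^{-1/2}$, the last two terms of (6.3) sum to at most $e^{-ck}$. These pairs therefore contribute at most $(\mathbb EX)^2$ to $\mathbb EX^2$.

For $\delta\ge k^{-1/2}$, give each violation a weight $\eta$, chosen so that the tilted mean energy is the prescribed one. Then $1-\eta=z(1+O(2^{-k}))$. Up to a factor $e^{o(N)}$, the probability for a pair divided by the squared probability for one assignment is at most
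$$\Big(1+\frac{2^{1-k}(1-\eta)^2(b-2^{1-k})}{(1-2^{1-k}(1-\eta))^2}\Big)^{\alpha N}\le\exp\{1.5N(b-2^{1-k})\}.$$
Put $x=1-2\delta$. The ratio $(b-2^{1-k})/x^2$ is a polynomial in $x$ with nonnegative coefficients, and it is $o_k(1)$ at $\delta=k^{-1/2}$. Also $\ln2-\mathrm{Ent}(\delta)\ge x^2/2$. Hence $\mathbb EX^2\le e^{o(N)}(\mathbb EX)^2$, and $\mathbb P(X>0)\ge e^{-o(N)}$.

One clause changes the minimum energy by at most one. Azuma's inequality and the Poisson tail bound now give the upper bound on $H(\sigma)$.

For fixed $\tau$, the number of critical clauses is Poisson$(DN)$. By a union bound it is at most $DN+2\sqrt DN$ for all $\tau$, except with exponentially small probability. Since $h([N])=\sum_vA_v-kH(\sigma)$, this completes (a).

*(b)* Take $z=y_*(1-2k^{-3})$. By the proof of (a), $H(\sigma)+j\le\mu N(1-z)$ except with exponentially small probability. The bound (6.3) is negative for $k^{-3}\le\delta\le k^{-1/2}$. For $k^{-1/2}\le\delta\le1/3$, the rate (6.2) is at most $\mathrm{Ent}(1/3)-\ln2+o_k(1)<0$.

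*(c)* By (6.1), the expected number of assignments at or below this energy is at most $e^{CN/k^3}$. For fixed $\tau$, the satisfied clauses are independent of $H(\tau)$. Those with a side in a given set $X$ have measure at most
$$\mu N\big((1+|X|/N)^k-1\big)\le2D|X|.$$
Their number exceeds $6D|X|+N/k^2$ with probability at most $\exp\{-2D|X|-N/k^2\}$. Since $\sum_Xe^{-2D|X|}\le\exp\{Ne^{-2D}\}$, a union bound over $\tau$ and $X$ finishes the proof. ∎
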